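\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\supp{\mathop{\rm supp}\nolimits}
\def\R{{\mathbb R}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}

\begin{document}

\title{Efficient Combinations of Kernel Estimators in\\
Deconvolution with Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For univariate uniform errors, Van Es combined two kernel estimators, obtained
from two inversion formulas, into an asymptotically normal density estimator.
We extend his theorem to every dimension and to a large class of errors, and we
obtain the best possible limit variance. The class contains products of B-spline
densities and, if the unknown density has bounded support, also truncated normal,
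Epanechnikov and arbitrary box spline errors. Our estimator draws on a family of
inversion formulas that is in general infinite dimensional. Its bias is exactly
that of a kernel estimator based on error free data, and its variance attains a
local asymptotic minimax bound that holds for all estimators. We also determine
the exact asymptotic accuracy with which the density can be estimated at a point
under a H\"older condition. For bivariate uniform errors our limit variance
improves on that of Bene\v{s}ov\'a, Van Es and Tegelaar (2011), by a factor that
can be arbitrarily large.
\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of a vector $X=Y+Z$
in $\R^d$. Here $Y$ has an unknown density $f$, with distribution function $F$,
and the error $Z$ is independent of $Y$ and has a known density $k$. The
observations then have density
\begin{equation}\label{conv}
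g(x)=k*f(x)=\int k(x-y)f(y)dy.
\end{equation}
We want to estimate $f$ at a fixed point $x$.

\bigskip

If the $Y_i$ were available we could use {\em direct kernel estimation}. For a
kernel $w$ and a bandwidth $h$ write $w_h=h^{-d}w(\cdot/h)$. The average of the
$w_h(x-Y_i)$ has expectation $w_h*f(x)$ and a variance of order $1/(nh^d)$.
Deconvolution estimators of kernel type reproduce this expectation at the cost
of a larger variance. Our subject is how small that variance can be made.

\bigskip

The {\em Fourier method} divides by the characteristic function of $Z$, see
J.~Fan (1991) for its limit theory. For bounded errors this function typically
has zeros. Modifications for that case have been studied by Hall and Meister
(2007), Feuerverger, Kim and Sun (2008), Delaigle and Meister (2011) and
Belomestny and Goldenshluger (2021). For sums of $r$ uniform errors and
densities with $f(y)=O(|y|^{-p})$, Goldenshluger and Kim (2021) prove that the
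zeros leave the pointwise minimax rate unchanged if $p>2r-1$ and slow it down if
$p<2r-1$. These papers are concerned with rates of convergence, not with
optimal constants.

\bigskip

{\em Nonparametric maximum likelihood} has been applied to univariate uniform
errors by Groeneboom and Jongbloed (2003, 2025). For densities of bounded support
they obtain the normal limit of the kernel smoothed estimator from the theory of
smooth functionals. General information bounds for fixed, $\sqrt n$ estimable
functionals in deconvolution are given by Trabs (2015).

\bigskip

The method closest to ours is {\em inversion}. For Uniform$[0,1)$ errors one can
recover $f(x)$ as $\sum_{j\le 0}g'(x+j)$ and also as $-\sum_{j\ge1}g'(x+j)$.
Van Es (2011) inserts a kernel estimator of $g$ in both series and takes the best
convex combination, with an estimated weight. His main result, Theorem 2.3,
states that the combination has the usual kernel bias and that
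\begin{equation}\label{vanes}
\sqrt{nh^3}\,(f_{nh}(x)-\ex f_{nh}(x))\convd
N\Big(0,F(x)(1-F(x))\int w'(t)^2dt\Big).
\end{equation}
Bene\v{s}ov\'a, Van Es and Tegelaar (2011) prove the analogue for errors that are
uniform on the unit square. They combine four formulas, one for each corner, and
propose to combine $2^d$ formulas in dimension $d$.

\bigskip

We show that the corner formulas alone are in general not enough. The difference
of two corner estimators has expectation zero, not only at $x$ but also at
shifted points $x+\gamma$, and these shifted differences can be used to reduce
the variance at $x$. Once they are included nothing more can be gained. Theorem
\ref{main} gives the resulting extension of (\ref{vanes}), and Theorem
\ref{lower} shows that no estimator does better. Theorem \ref{exact} turns this
into an exact asymptotic error bound for $f(x)$ itself. The error density need
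not admit an explicit inversion formula, and we assume nothing about the zeros
of its characteristic function. In Sections \ref{examples} and \ref{corner} we
show that the limit variance is strictly smaller than that of the earlier
constructions for sums of uniform errors and for bivariate uniform errors.

\section{Deconvolution with bounded errors}

We write $B_R$ for the open ball of radius $R$ about the origin, $\|\cdot\|$ for
the $L^2$ norm, and $\check a(y)=a(-y)$. The errors satisfy the following
condition.

\medskip

\noindent{\bf Condition $K$}

{\em The density $k$ is bounded and has bounded support. There is a linear
combination $D$, with real constant coefficients, of partial derivatives of one
order $m\ge1$ such that, in the sense of distributions,
$$
Dk=\mu+\kappa,
$$
where $\mu\ne0$ is a signed measure with finite support and $\kappa$ is a finite
signed measure without atoms.}

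\medskip

For $d=1$ the second requirement says that $k^{(m-1)}$ has bounded variation and
a finite, positive number of jumps. Uniform, histogram and truncated normal
densities have $m=1$. Triangular, trapezoidal and Epanechnikov densities have
$m=2$. The condition is preserved by tensor products, convolutions and invertible
linear maps. It holds for every box spline, i.e.\ for the density of a sum of
independent uniform variables on line segments that span $\R^d$.

Since some restriction on the tails of $f$ is in general unavoidable, we work in
either of two models. Each specifies a class $\cF$ of densities and the meaning
of $f_n\to f$ in $\cF$.

\medskip

\noindent{\bf Model I.} {\em The density $k$ satisfies Condition $K$, and $\cF$
consists of all bounded densities with bounded support. We write $f_n\to f$ if
$\int|f_n-f|\to0$ and the supports lie in one bounded set. We put $q=4$.}

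\medskip

\noindent{\bf Model II.} {\em The coordinates of $Z$ are independent, and each is
a sum of $r\ge1$ independent Uniform$[0,1)$ variables. Fix $q\in(2,4]$ and put
$\lambda(y)=\prod_{i=1}^d(1+|y_i|)^{r-1}$. The class $\cF$ consists of all
densities with $\int\lambda^qf<\infty$. We write $f_n\to f$ if
$\int\lambda^q|f_n-f|\to0$.}

\medskip

In Model I no bound on $f$ or on its support has to be known. In Model II we take
$D=\partial_1^r\cdots\partial_d^r$, so that $m=rd$, $\kappa=0$, and $\mu$ is the
$d$-fold product of $(\delta_0-\delta_1)^{*r}$. For uniform errors, $r=1$, the
class $\cF$ contains every density.

\medskip

\noindent{\bf Condition $W$}

{\em The kernel $w$ has compact support, $m$ continuous derivatives and integral
one. In Model II it is also even in each coordinate.}

\subsection{Inversion formulas}

Let $\Gamma$ be the additive group generated by $\supp\mu$. It is countable, but
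it may be dense. We regard $\mu$ as a function on $\Gamma$, and we call a function
on $\Gamma$ {\em locally finite} if its support has finitely many points in each
ball. If $\kappa=0$ then $Dg=\mu*f$. So formally
$f(x)=\sum_\gamma a(\gamma)Dg(x+\gamma)$ for all weights $a$ that solve
\begin{equation}\label{weights}
\check\mu*a=\delta_0.
\end{equation}
Each vertex $v$ of the convex hull of $\supp\mu$ provides a solution, the
{\em corner weights}
\begin{equation}\label{ev}
e_v=\frac{1}{\mu(v)}\,\delta_v*\sum_{j=0}^\infty\pi_v^{*j},\qquad
\pi_v=-\sum_{z\ne v}\frac{\mu(z)}{\mu(v)}\,\delta_{v-z}.
\end{equation}
For box splines these are essentially the discrete truncated powers, see De Boor,
H\"ollig and Riemenschneider (1993). For locally finite $a$ define
$$
L_a(y)=\sum_\gamma a(\gamma)(Dw_h)(x+\gamma-y),\qquad
\psi_a(y)=\sum_\gamma a(\gamma)(\kappa*w_h)(x+\gamma-y).
$$

\begin{lem}\label{inversion}
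The function $e_v$ is locally finite and solves (\ref{weights}). If $v$ maximizes
$\theta\cdot z$ over $z\in\supp\mu$, then $e_v$ vanishes outside
$\{\gamma:\theta\cdot\gamma\ge\theta\cdot v\}$. Every locally finite solution $a$
of (\ref{weights}) satisfies
\begin{equation}\label{inv}
\ex L_a(y+Z)=w_h(x-y)+\psi_a(y),\qquad y\in\R^d.
\end{equation}
\end{lem}

\noindent{\bf Proof}

For some $\theta$ the vertex $v$ is the only maximizer. Then
$\theta\cdot\gamma\ge j\eta$ on $\supp\pi_v^{*j}$, for some $\eta>0$, and so $e_v$
is locally finite. It solves (\ref{weights}) because
$\check\mu=\mu(v)\delta_{-v}*(\delta_0-\pi_v)$. For any $\theta$ as in the lemma
we have $\theta\cdot\gamma\ge0$ on $\supp\pi_v$, which gives the second statement.
Finally, $k*Dw_h=\mu*w_h+\kappa*w_h$, and
$$
\sum_\gamma a(\gamma)(\mu*w_h)(x+\gamma-y)
=\sum_\gamma(\check\mu*a)(\gamma)w_h(x+\gamma-y)=w_h(x-y).
$$
\hfill$\Box$

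\bigskip

The next lemma shows that $\psi_a$ can be removed exactly by a correction of
smaller order than $\|Dw_h\|=h^{-m-d/2}\|Dw\|$.

\begin{lem}\label{correction}
Assume Conditions $K$ and $W$. For each locally finite $a$ and each $R>0$ the
equation
$$
\ex C(y+Z)=\psi_a(y),\qquad y\in B_R,
$$
has a solution $C\in L^2(\R^d)$. The solution $C_{a,R}$ of minimal norm is linear
in $a$, and $h^{m+d/2}\|C_{a,R}\|\to0$ as $h\to0$.
\end{lem}

If $\kappa=0$ then of course $C_{a,R}=0$.

Now let $\cN$ be the linear span of all shifted differences
\begin{equation}\label{diff}
e_v(\cdot-\gamma)-e_{v'}(\cdot-\gamma),\qquad \gamma\in\Gamma,\quad
v,v'\mbox{ vertices},
\end{equation}
and put $\cA=e_v+\cN$. This set does not depend on $v$, and its elements are
locally finite solutions of (\ref{weights}). Define
\begin{equation}\label{V}
V(a)=\sum_{\gamma\in\Gamma}a(\gamma)^2g(x+\gamma),\qquad
V=\inf_{a\in\cA}V(a).
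\end{equation}
Here $g$ is the function (\ref{conv}), which is continuous since $k$ is bounded.

In Model II we can be more explicit. For $d=1$ the corner weights are
\begin{equation}\label{p0}
e_0(j)=p_0(j)1_{\{j\le0\}},\quad e_r(j)=-p_0(j)1_{\{j>0\}},\quad
p_0(j)=\prod_{i=1}^{r-1}\frac{i-j}{i}.
\end{equation}
For general $d$ they are tensor products of these, because (\ref{ev}) is the
inverse of a product of formal power series. Hence $|a|/\lambda$ is bounded for
every $a$ in $\cA$ or $\cN$, and $V(a)$ is finite in both models. Moreover, in
Model II,
\begin{equation}\label{lines}
\gamma\mapsto p(\gamma_i)\prod_{j\ne i}1_{\{\gamma_j=l_j\}}\quad\mbox{belongs to }\cN
\end{equation}
for all $i$, all integers $l_j$ and all polynomials $p$ of degree less than $r$.
Indeed, $p_0(\gamma_i)\prod_{j\ne i}e_0(\gamma_j)$ is a difference of two corner
weights and $\cN$ is shift invariant. Taking $r$-th differences in the coordinates
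$j\ne i$ turns $e_0$ into $\delta_0$, and the shifts of $p_0$ span the polynomials
of degree less than $r$.

\subsection{Estimation of the density function}

Let $b_0$ be one of the $e_v$ and let $b_1,b_2,\ldots$ enumerate the functions
(\ref{diff}). Let $\cB_N$ be the set of all sums $\sum_{j=0}^Nt_jb_j$ with
$|t_j|\le N$, and let $\cA_N$ consist of those with $t_0=1$. The sets $\cA_N$
increase to $\cA$. Denote by $M_N$ the maximum over $a\in\cB_N$ of
$\sum_{|\gamma|\le N}|a(\gamma)|$ in Model I, and of $\sup|a|/\lambda$ in
Model II.

\medskip

\noindent{\bf Condition $N$}

{\em As $n\to\infty$ we have $h\to0$ and $nh^d\to\infty$. The integers
$N=N_n\to\infty$ increase so slowly that
\begin{align}
&N^4M_N^2(nh^d)^{2/q-1}\to0,\label{N1}\\
&M_N^2\Big(h^d+\sup_{t\in\supp w}\int|k(z-ht)-k(z)|dz\Big)\to0,\label{N2}\\
&h^{m+d/2}\sup_{a\in\cB_N}\|C_{a,N}\|\to0,\label{N3}
\end{align}
and that for large $n$ the sets $\gamma-h\supp w$, with $|\gamma|\le N$ and
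$\gamma\in\bigcup_{j\le N}\supp b_j$, are disjoint.}

\medskip

If $h\to0$ and $nh^d\to\infty$, then each of the four requirements holds for fixed
$N$. So a suitable sequence $N_n$ always exists, and its choice does not involve
$f$.

We first consider fixed weights $a\in\cA$ and the estimator
$$
f^{(a)}_{nh}(x)=\frac1n\sum_{i=1}^n(L_a-C_{a,N})(X_i).
$$

\begin{thm}\label{fixed}
In Model I or II let $f\in\cF$, and assume Conditions $W$ and $N$. Then
$\ex f^{(a)}_{nh}(x)=w_h*f(x)$ for all large $n$, and
$$
\sqrt{nh^{2m+d}}\,\big(f^{(a)}_{nh}(x)-\ex f^{(a)}_{nh}(x)\big)\convd
N\big(0,V(a)\|Dw\|^2\big).
$$
\end{thm}

The best weights depend on $f$, and we estimate them by least squares. We use
sample splitting with an exchange of roles, as in Schick (1986). Divide
$\{1,\ldots,n\}$ into sets $I_1$ and $I_2$ whose sizes differ by at most one. For
$l=1,2$ let $\hat a_l$ minimize
$$
\sum_{i\notin I_l}L_a(X_i)^2
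$$
over $a\in\cA_N$, taking the shortest coefficient vector in case of ties. This
is a finite dimensional quadratic program. Our estimator is
\begin{equation}\label{final}
f_{nh}(x)=\frac1n\sum_{l=1}^2\sum_{i\in I_l}(L_{\hat a_l}-C_{\hat a_l,N})(X_i).
\end{equation}

\begin{thm}\label{main}
In Model I or II let $f\in\cF$, and assume Conditions $W$ and $N$. Then
$\ex f_{nh}(x)=w_h*f(x)$ for all large $n$, and
\begin{equation}\label{clt}
\sqrt{nh^{2m+d}}\,\big(f_{nh}(x)-\ex f_{nh}(x)\big)\convd N(0,\sigma^2),\qquad
\sigma^2=V\int(Dw)(t)^2dt.
\end{equation}
Furthermore, if $f_n\to f$ and the $n$-th sample is drawn from $k*f_n$, then
\begin{equation}\label{unif}
\limsup_{n\to\infty}\ nh^{2m+d}\,\ex_{f_n}\big(f_{nh}(x)-w_h*f_n(x)\big)^2\le\sigma^2,
\end{equation}
and every limit in distribution of a subsequence of
$\sqrt{nh^{2m+d}}(f_{nh}(x)-w_h*f_n(x))$ is $N(0,\tau^2)$ for some
$0\le\tau\le\sigma$.
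\end{thm}

In particular, if $w$ is symmetric and $f$ has two continuous derivatives near
$x$, Taylor's formula gives
$$
\ex f_{nh}(x)=f(x)+\frac12h^2\sum_{i,j}\partial_i\partial_jf(x)\int t_it_jw(t)dt+o(h^2).
$$

\begin{rem}
Take Model II with $d=r=1$. Then $\cN$ consists of the constants, $\cA$ of the
combinations $te_0+(1-t)e_1$, and $V=F(x)(1-F(x))$. So (\ref{clt}) reduces to
(\ref{vanes}), now for every density $f$. The bias expansion of Van Es (2011)
needs an initial estimator of $F(x)$ with mean squared error $o(nh^7)$, which for
his choice means $h\gg n^{-9/35}$. For (\ref{final}) it holds whenever $h\to0$ and
$nh\to\infty$.
\end{rem}

\subsection{Lower bounds}

The next theorem is the counterpart of (\ref{unif}). It covers all estimators,
whether or not they are linear or unbiased.

\begin{thm}\label{lower}
In Model I or II let $f\in\cF$. Assume Condition $W$, and let $h\to0$ and
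$nh^{2m+d}\to\infty$. For any sequence of estimators $T_n$ there are densities
$f_n\to f$ in $\cF$ such that
$$
\liminf_{n\to\infty}\ nh^{2m+d}\,\ex_{f_n}\big(T_n-w_h*f_n(x)\big)^2\ge\sigma^2.
$$
\end{thm}

This result takes the kernel and the bandwidth as given. We now show that $V$ also
governs the estimation of $f(x)$ itself. Let $\beta>0$ and let $\ell$ be the largest
integer strictly below $\beta$. The H\"older seminorm $[\zeta]$ of a function
$\zeta$ on a given set is the smallest constant that bounds
$|\partial^i\zeta(y)-\partial^i\zeta(y')|/|y-y'|^{\beta-\ell}$ on that set, for all
partial derivatives $\partial^i$ of order $\ell$. Let ${\cal C}$ be the set of
functions with $[\zeta]\le1$ on $\R^d$ whose derivatives of orders $0,\ldots,\ell$
vanish at the origin. Let ${\cal W}$ be the set of $w\in C_c^\infty(\R^d)$ with
$\int wp=p(0)$ for all polynomials $p$ of degree at most $\ell$. Put
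$$
b(w)=\sup_{\zeta\in{\cal C}}\int w\zeta,\qquad
\Delta_0=\inf_{w\in{\cal W}}\{b(w)+\|Dw\|\}.
$$
The constant $\Delta_0$ depends only on $\beta$, $d$ and $D$.

We impose smoothness only near $x$. Fix $\Lambda>0$, and let ${\cal H}_n$ consist
of the densities in $\cF$ with seminorm at most $\Lambda$ on $x+B_{1/\log n}$. Fix
$\alpha\in(0,\frac12)$ and let $z_\alpha$ be the upper $\alpha$-quantile of the
standard normal distribution. Put $h=n^{-1/(2\beta+2m+d)}$. We say that estimators
$T_n$ have {\em accuracy} $\delta$ at $f$ if
\begin{equation}\label{accuracy}
\limsup_{n\to\infty}P_{f_n}\big(\pm(T_n-f_n(x))>\delta h^\beta\big)\le\alpha
\end{equation}
for both signs and for all $f_n\to f$ such that $f_n\in{\cal H}_n$ for large $n$.
In other words, $T_n\pm\delta h^\beta$ is an asymptotic confidence interval with
error probability at most $\alpha$ on each side.

\begin{thm}\label{exact}
In Model I or II let $f\in\cF$ and $V>0$. Define
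$$
\Delta=\Delta_0\,\Lambda^{\frac{2m+d}{2\beta+2m+d}}\,
(z_\alpha^2V)^{\frac{\beta}{2\beta+2m+d}}.
$$
Then $0<\Delta<\infty$. If $\delta>\Delta$, the estimator (\ref{final}) with a
suitable kernel has accuracy $\delta$ at $f$. If $\delta<\Delta$, no sequence of
estimators has accuracy $\delta$ at $f$.
\end{thm}

\begin{rem}
For univariate uniform errors and densities of bounded support, the value of the
bound in Theorem \ref{lower} is anticipated by the score function of Groeneboom
and Jongbloed (2003). The duality between kernels and hardest pairs of
alternatives in the proof of Theorem \ref{exact} is the one that Donoho (1994)
developed for Gaussian models.
\end{rem}

\begin{rem}
Both lower bounds refer to arbitrarily small neighborhoods of $f$ in $\cF$. The
least favorable sequence need not be contiguous to $f$, and this is why no
positivity of $f$ is required. The kernel in Theorem \ref{exact} depends on
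$\beta$, $\Lambda$, $\alpha$, $V$ and $\delta$. We do not address its data driven
choice, nor the choice of $N$ in finite samples.
\end{rem}

\section{Two univariate examples}\label{examples}

First let $\mu=\mu_0\delta_0+\mu_1\delta_1$ with $\mu_0\mu_1\ne0$. This covers each
density that is smooth and positive on $[0,1]$ and zero elsewhere, with $m=1$,
$\mu_0=k(0)$ and $\mu_1=-k(1)$. It also covers the Epanechnikov density
$6z(1-z)$, with $m=2$ and $\mu_0=\mu_1=6$. With $\varrho=-\mu_0/\mu_1$ we have
$e_0(j)=\mu_0^{-1}\varrho^j1_{\{j\le0\}}$ and
$e_1(j)=-\mu_0^{-1}\varrho^j1_{\{j>0\}}$, and $\cN$ is spanned by $\varrho^j$. Hence
$$
V=\frac{1}{\mu_0^2}\,\frac{G_-G_+}{G_-+G_+},\qquad
G_-=\sum_{j\le0}\varrho^{2j}g(x+j),\quad G_+=\sum_{j>0}\varrho^{2j}g(x+j).
$$

Next consider Model II with $d=1$. By (\ref{p0}) and (\ref{lines}), $V$ is the
residual sum of squares of a weighted polynomial regression,
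$$
V=\min_{\deg p<r}\ \sum_j\big(p_0(j)1_{\{j\le0\}}-p(j)\big)^2g(x+j).
$$
Theorem \ref{main} applies if $Y$ has a moment of some order above $2r-2$. This
includes the whole light tailed regime of Goldenshluger and Kim (2021). Their
estimators, and those of Belomestny and Goldenshluger (2021), are truncations of
the one-sided series with weights $e_0$ or $e_r$. These weights have disjoint
supports, so for $0<F(x)<1$
$$
V\le\frac{V(e_0)V(e_r)}{V(e_0)+V(e_r)}<\min\{V(e_0),V(e_r)\}.
$$
The middle term belongs to the best convex combination of the two series.

For instance, take triangular errors, $Y$ uniform on $[0,1]$ and $x=\frac12$. The
nonzero values of $g(x+j)$ are $\frac18,\frac34,\frac18$, at $j=0,1,2$, and the only
constraint on the corresponding weights is $a(0)-2a(1)+a(2)=1$. Each one-sided
series has variance factor $8/64$ and their best convex combination has $4/64$,
whereas $V=(8+\frac{16}3+8)^{-1}=3/64$.

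\section{Proofs}

The letter $K$ denotes constants that may change from line to line. For functions
on $\Gamma$ we write $\langle a,s\rangle=\sum_\gamma a(\gamma)s(\gamma)$, and we
read $0/0$ as zero. Put $\nu=\mu+\kappa$.

\subsection{Proof of Lemma \ref{correction}}

For continuous $\phi$ with compact support we have, as $h\to0$,
\begin{equation}\label{kappa}
h^{-d}\|\kappa*\phi(\cdot/h)\|^2
=\iint(\phi*\check\phi)\Big(\frac{z-z'}h\Big)\kappa(dz)\kappa(dz')\to0.
\end{equation}
This follows by dominated convergence, since the diagonal is a null set for
$|\kappa|\otimes|\kappa|$.

Let $H^s$ denote the Sobolev space of order $s$ on $\R^d$. The main step is the
following inequality.

\begin{lem}\label{apriori}
For each $R$ there is a constant $K$ such that
$\|\varphi\|_{H^{-m}}\le K\|k*\varphi\|$ for all $\varphi\in C_c^\infty(B_R)$.
\end{lem}

\noindent{\bf Proof}

We use the theorem of Logvinenko and Sereda, see Theorem 3 of Kovrijkine (2001).
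It states that if a measurable set $E\subset\R^d$ fills at least a fixed positive
fraction of every translate of some cube, then
$\|\varphi\|^2\le K\int_E|\hat\varphi|^2$ for all $\varphi\in L^2$ supported in a
given ball. Here $\hat\varphi$ is the Fourier transform.

As in Wiener's lemma on atoms, the average of $|\hat\nu|^2$ over $\xi+[-T,T]^d$
equals
$$
\iint e^{-i\xi\cdot(z-z')}\prod_{j=1}^d\frac{\sin T(z_j-z_j')}{T(z_j-z_j')}\,
\nu(dz)\nu(dz'),
$$
where a factor with $z_j=z_j'$ equals one. The diagonal contributes
$S=\sum_z\mu(z)^2>0$. By dominated convergence the rest tends to zero as
$T\to\infty$, uniformly in $\xi$. Fix $T$ such that all these averages exceed
$S/2$. Since $\hat\nu$ is bounded, the set $E=\{|\hat\nu|^2\ge S/4\}$ fills a fixed
fraction of each of the cubes. Therefore
\begin{equation}\label{LS}
\|\varphi\|^2\le K\|\nu*\varphi\|^2\quad
\mbox{for all $\varphi\in L^2$ supported in $B_{R+1}$.}
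\end{equation}

Let $\chi\in C_c^\infty(B_1)$ be a density and $\chi_t=t^{-d}\chi(\cdot/t)$. Since
$\hat\chi(0)=1$ and $\hat\chi$ decreases rapidly, the integral
$\int_0^1t^{2m-1}|\hat\chi(t\xi)|^2dt$ lies between two positive multiples of
$(1+|\xi|)^{-2m}$. Apply (\ref{LS}) to $\chi_t*\varphi$, multiply by $t^{2m-1}$ and
integrate over $0<t<1$. We obtain
$$
\|\varphi\|_{H^{-m}}\le K\|\nu*\varphi\|_{H^{-m}}=K\|D(k*\varphi)\|_{H^{-m}}
\le K\|k*\varphi\|.
$$
\hfill$\Box$

\bigskip

For bounded $h$ only a fixed finite number of the terms of $\psi_a$ can be nonzero
on $B_R$. Call their sum $\psi$. Applying (\ref{kappa}) to the derivatives of $w$
of order at most $m$ gives $\|\psi\|_{H^m}=o(h^{-m-d/2})$. By Lemma \ref{apriori}
the linear functional $k*\varphi\mapsto\int\psi\varphi$, where
$\varphi\in C_c^\infty(B_R)$, is well defined and has norm at most
$K\|\psi\|_{H^m}$. So there is a $C\in L^2$ with $\|C\|\le K\|\psi\|_{H^m}$ and
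$$
\int\psi\varphi=\int C\,(k*\varphi)=\int\varphi(y)\,\ex C(y+Z)\,dy
$$
for all such $\varphi$. Both $\psi(y)$ and $\ex C(y+Z)$ are continuous, so they
agree on $B_R$. The solution of minimal norm is the one that is orthogonal to all
solutions of the homogeneous equation, and hence it is linear in $a$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{fixed}}

With a view to Theorem \ref{main} we let $f_n\to f$, and we let the observations
have density $g_n=k*f_n$. Constants may depend on this sequence. Put $u=Dw$ and
$$
U_a(y)=h^{m+d/2}L_a(y)=h^{-d/2}\sum_\gamma a(\gamma)u\Big(\frac{x+\gamma-y}h\Big).
$$
Define further $Q_n(a)=\int U_a^2g_n$ and
$$
\bar g_n(\gamma)=\int u(t)^2g_n(x+\gamma-ht)dt,\qquad
S_n(a)=\frac1{\sqrt n}\sum_{i=1}^n\big(U_a(X_i)-\ex U_a(X_i)\big).
$$

\begin{lem}\label{moments}
For all large $n$ and all $a\in\cB_N$ we have
$Q_n(a)=\sum_\gamma a(\gamma)^2\bar g_n(\gamma)$ and
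\begin{equation}\label{mom}
\ex|U_a(X_1)|^p\le KM_N^p\,h^{d-pd/2},\qquad 1\le p\le q.
\end{equation}
For fixed $a\in\cA$ we have $Q_n(a)\to V(a)\|u\|^2$. For nonrandom $a_n\in\cA_N$ we
have $\ex S_n(a_n)^2=Q_n(a_n)+o(1)$, and $S_n(a_n)\convd N(0,\tau^2)$ along each
subsequence on which $Q_n(a_n)\to\tau^2$.
\end{lem}

\noindent{\bf Proof}

For large $n$, almost surely at most one term of $U_a(X_1)$ is nonzero. In Model II
this is clear since $\Gamma={\mathbb Z}^d$. In Model I only points $\gamma$ in a
fixed bounded set contribute, and the claim follows from Condition $N$. Hence
$$
\ex|U_a(X_1)|^p=h^{d-pd/2}\sum_\gamma|a(\gamma)|^p\int|u(t)|^pg_n(x+\gamma-ht)dt.
$$
For $p=2$ this is the formula for $Q_n$. In Model I it yields (\ref{mom}) because
$g_n\le\sup k$. In Model II we use $|a|\le M_N\lambda$ and the inequality
\begin{equation}\label{amalgam}
\sum_\gamma\lambda(\gamma)^q\sup_{|y|\le1}|k*\varphi(x+\gamma+y)|
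\le K\int\lambda^q|\varphi|.
\end{equation}
It holds because $k$ is bounded with bounded support and $\lambda$ changes by a
bounded factor over a bounded distance.

Since $g_n\to g$ uniformly and $g$ is continuous, we have
$\bar g_n(\gamma)\to\|u\|^2g(x+\gamma)$. In Model I the sum $Q_n(a)$ has a fixed
finite number of terms, so it converges to $V(a)\|u\|^2$. In Model II we first
replace $g_n$ by $g$, using (\ref{amalgam}) with $\varphi=f_n-f$, and then apply
dominated convergence, using (\ref{amalgam}) with $\varphi=f$.

Finally, (\ref{mom}), (\ref{N1}) and (\ref{N2}) give $\ex U_{a_n}(X_1)\to0$ and
$$
n^{1-q/2}\ex|U_{a_n}(X_1)|^q\le K\big(M_N^2(nh^d)^{2/q-1}\big)^{q/2}\to0.
$$
The last statement follows from Lyapunov's theorem if $\tau>0$, and from
Chebyshev's inequality if $\tau=0$.
\hfill$\Box$

\bigskip

In Model I the support of $f_n$ eventually lies in $B_N$, and in Model II we have
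$\psi_a=C_{a,N}=0$. So Lemmas \ref{inversion} and \ref{correction} and Fubini's
theorem, which applies by (\ref{mom}), show that for large $n$
\begin{equation}\label{unbiased}
\ex(L_a-C_{a,N})(X_1)=w_h*f_n(x)\quad\mbox{for all }a\in\cA_N.
\end{equation}
For fixed $a$ the normalized estimator in the theorem differs from $S_n(a)$ by a
centered term with variance at most $h^{2m+d}\|C_{a,N}\|^2\sup k$. This tends to
zero by (\ref{N3}), and Lemma \ref{moments} completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

We keep the notation of the previous proof. Since $\hat a_l$ is independent of the
observations in $I_l$, the formula for the expectation follows from
(\ref{unbiased}).

Let $a_n$ minimize $Q_n$ over $\cA_N$, and put $\sigma_n^2=Q_n(a_n)$. Each $a\in\cA$
eventually belongs to $\cA_N$, so by Lemma \ref{moments}
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\sigma_n^2\le\sigma^2.
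\end{equation}
Let $\hat Q_l(a)$ be the average of $U_a(X_i)^2$ over $i\notin I_l$, and let
$R_l=\sup_{a\in\cA_N}|\hat Q_l(a)-Q_n(a)|$. The inequality of Von Bahr and Esseen
(1965) states that $\ex|\sum\xi_i|^p\le2\sum\ex|\xi_i|^p$ for independent centered
variables and $1\le p\le2$. We apply it with $p=q/2$ to each of the $(N+1)^2$
products $U_{b_j}U_{b_{j'}}$. By (\ref{mom}) their norms in $L^{q/2}(g_n)$ are at
most $KM_N^2h^{2d/q-d}$. Their coefficients in $U_a^2$ are bounded by $N^2$, and
therefore
$$
\ex R_l\le KN^4M_N^2(nh^d)^{2/q-1}\to0.
$$
Now $Q_n$ is a nonnegative quadratic form, and $a_n$ minimizes it over a convex set
that contains $\hat a_l$. It follows that
\begin{equation}\label{close}
Q_n(\hat a_l-a_n)\le Q_n(\hat a_l)-Q_n(a_n)\le2R_l.
\end{equation}

Consider the difference
\begin{equation}\label{remainder}
\sqrt{nh^{2m+d}}\,\big(f_{nh}(x)-w_h*f_n(x)\big)-S_n(a_n),
\end{equation}
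written as a sum over $I_1$ plus a sum over $I_2$. Given the observations outside
$I_l$, the sum over $I_l$ has independent terms, which are centered by
(\ref{unbiased}). Its conditional variance is at most
$$
2Q_n(\hat a_l-a_n)+2h^{2m+d}\|C_{\hat a_l,N}\|^2\sup k.
$$
By (\ref{close}) and (\ref{N3}) the difference (\ref{remainder}) thus tends to zero
in mean square. Together with (\ref{limsup}) and Lemma \ref{moments} this proves
(\ref{unif}) and the statement on subsequences.

For (\ref{clt}) it remains to show that $\liminf\sigma_n^2\ge\sigma^2$ if $f_n=f$. We
may assume $V>0$. In Model I we have
$|g(y-ht)-g(y)|\le\sup f\int|k(z-ht)-k(z)|dz$. So by (\ref{N2})
$$
\sigma_n^2=V(a_n)\|u\|^2+o(1)\ge\sigma^2+o(1).
$$

For Model II we use a dual description of $V$, which is valid in both models.
Consider the Hilbert space with squared norm $V(a)$, and let $a^*$ be the element
of minimal norm in the closure of $\cA$. It is orthogonal to $\cN$ and $V(a^*)=V$.
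Hence $s(\gamma)=a^*(\gamma)g(x+\gamma)/V$ satisfies
\begin{equation}\label{dual}
\langle a,s\rangle=1\ \ (a\in\cA),\qquad\langle b,s\rangle=0\ \ (b\in\cN),\qquad
\sum_\gamma\frac{s(\gamma)^2}{g(x+\gamma)}=\frac1V.
\end{equation}
In Model II the function $u^2$ has the same integral over each orthant. Let $k_1$
be the indicator of $[0,1]^d$. Keeping only the orthant for which $-t$ points from
$z$ towards the center of the cube, we see that for small $h$ and all $z$
$$
\int u(t)^2k_1(z-ht)dt\ge2^{-d}\|u\|^2k_1(z).
$$
Since $g$ is the convolution of $k_1$ with a density, this gives
$\bar g_n(\gamma)\ge2^{-d}\|u\|^2g(x+\gamma)$. By dominated convergence
$\sum_\gamma s(\gamma)^2/\bar g_n(\gamma)\to1/\sigma^2$. The Cauchy-Schwarz
inequality
$$
1=\langle a_n,s\rangle^2\le\sigma_n^2\sum_\gamma s(\gamma)^2/\bar g_n(\gamma)
$$
now completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

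We may assume $V>0$. The first lemma converts the sequence $s$ in (\ref{dual}) into
perturbations of the density at finitely many points. This is where the shifted
differences (\ref{diff}) are needed.

\begin{lem}\label{least}
There are densities $f^{(j)}\to f$ in $\cF$ and finitely supported functions $c_j$
on $\Gamma$, with $c_j(0)=1$, such that $f^{(j)}$ is bounded away from zero near
$x+\supp c_j$, $f^{(j)}$ is constant near $x$, and
$$
J_j=\sum_\gamma\frac{(\mu*c_j)(\gamma)^2}{k*f^{(j)}(x+\gamma)}\quad
\mbox{satisfies}\quad\limsup_{j\to\infty}J_j\le\frac1V.
$$
\end{lem}

\noindent{\bf Proof}

We first construct finitely supported $c_j$ with $c_j(0)\to1$, and bounded functions
$\rho_j\ge0$ of bounded support, with three properties. The $\rho_j$ tend to zero in
the sense of the model, $\rho_j$ is bounded away from zero near $x+\supp c_j$, and
$s_j=\mu*c_j$ satisfies
\begin{equation}\label{approx}
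\sum_{\gamma\in\supp s_j}\frac{(s_j(\gamma)-s(\gamma))^2}{k*\rho_j(x+\gamma)}\to0.
\end{equation}

In Model I the sequence $s$ has bounded support, and it is square summable because
$g$ is bounded. Put $c=\check e_v*s$, so that
$c(\gamma)=\langle e_v(\cdot-\gamma),s\rangle$ is a finite sum. Then $\mu*c=s$ by
(\ref{weights}). By (\ref{dual}) we have $c(0)=1$, and $c$ does not depend on the
vertex $v$. Given $\theta$, choose a vertex $v$ that maximizes $\theta\cdot z$. Lemma
\ref{inversion} then shows that $\theta\cdot\gamma$ is bounded above on $\supp c$.
Since $\theta$ is arbitrary, $c$ has bounded support. On this support $c$ is a finite
linear combination of shifts of $s$, and so $c\in\ell^2(\Gamma)$.

Let the $c_j$ be the restrictions of $c$ to finite sets that increase to $\Gamma$.
Then $s_j\to s$ in $\ell^2(\Gamma)$. Take $R$ so large that $B_R$ contains
$x+\supp c$ and that $k*1_{B_R}=1$ on $x+\supp c+\supp\mu$. The functions
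$\rho_j=(\|s_j-s\|_{\ell^2}+1/j)1_{B_R}$ have the required properties.

In Model II we use the norm $|t|_*=\sum_\gamma|t(\gamma)|\lambda(\gamma)^{q/2}$. By
(\ref{amalgam}), (\ref{dual}) and the Cauchy-Schwarz inequality, $|s|_*<\infty$.
Let $P_0,\ldots,P_{r-1}$ be the Lagrange basis polynomials for the nodes
$0,\ldots,r-1$. For sequences on $\mathbb Z$ consider the map
$$
t\mapsto t-\sum_{l=0}^{r-1}\langle P_l,t\rangle\delta_l.
$$
The image of a finitely supported sequence has vanishing moments of all orders
below $r$. It is therefore the convolution of $(\delta_0-\delta_1)^{*r}$ with a
finitely supported sequence. Let $\Pi$ be the operator that applies this map in each
of the $d$ coordinates in turn. Then $\Pi$ is bounded for $|\cdot|_*$. It maps each
$\delta_\gamma$, and hence each finitely supported function, to a function $\mu*c$
with $c$ finitely supported. By (\ref{lines}) and (\ref{dual}) we have $\Pi s=s$.

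Define $c_j$ by $\mu*c_j=s_j=\Pi(s1_{B_j})$. Then $|s_j-s|_*\to0$ and
$c_j(0)=\langle e_v,s_j\rangle\to\langle e_v,s\rangle=1$. Let $B_R$ contain $\supp k$
and let $B_{R_j}$ contain $x+\supp c_j$. Put
$$
\rho_j=\sum_{\gamma\in\supp s_j}\frac{|s_j(\gamma)-s(\gamma)|}{\lambda(\gamma)^{q/2}}\,
1_{B_R}(\cdot-x-\gamma)+\eta_j1_{B_{R_j}},
$$
where $\eta_j>0$ is so small that $\eta_j\int_{B_{R_j}}\lambda^q\to0$. Then
$\int\lambda^q\rho_j\le K|s_j-s|_*+o(1)\to0$, and the sum in (\ref{approx}) is at most
$|s_j-s|_*$.

In both models let $f^{(j)}=(f+\rho_j)/(1+\int\rho_j)$. By the Cauchy-Schwarz
inequality, for $\gamma\in\supp s_j$,
$$
\frac{s_j(\gamma)^2}{(g+k*\rho_j)(x+\gamma)}\le\frac{s(\gamma)^2}{g(x+\gamma)}
+\frac{(s_j(\gamma)-s(\gamma))^2}{k*\rho_j(x+\gamma)}.
$$
So $\limsup J_j\le1/V$, and this remains true after we divide $c_j$ by $c_j(0)$.
Note that $k*f^{(j)}$ is positive on $x+\supp c_j+\supp k$, and that this set
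contains $x+\supp s_j$. Finally, replace $f^{(j)}$ on a small ball about $x$ by its
average over that ball. As the radius tends to zero, so does the change of $f^{(j)}$
in $L^1$, and with it the change of the finite sum $J_j$. A sufficiently small
radius, depending on $j$, thus preserves all the other properties.
\hfill$\Box$

\bigskip

Fix $j$ and a nonzero $\phi\in C_c^\infty(\R^d)$. With
$\epsilon_n=(nh^{2m+d})^{-1/2}\to0$ define
\begin{equation}\label{path}
f_{nt}=f^{(j)}+t\epsilon_n\sum_\gamma c_j(\gamma)(D\phi)\Big(\frac{\cdot-x-\gamma}h\Big).
\end{equation}
For bounded $t$ and large $n$ these are densities in $\cF$, with the same support
as $f^{(j)}$. Let $P_{nt}$ be the corresponding law of the sample.

\begin{lem}\label{lan}
Put $I=J_j\|\phi\|^2$. Then $I>0$, and there are statistics $\xi_n$ such that, under
$P_{n0}$,
$$
\log\frac{dP_{nt}}{dP_{n0}}=t\xi_n-\frac12t^2I+o_P(1),\qquad\xi_n\convd N(0,I).
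$$
\end{lem}

\noindent{\bf Proof}

We have $J_j>0$ since $\langle e_v,\mu*c_j\rangle=c_j(0)=1$. Write
$g^{(j)}=k*f^{(j)}$. Then $k*f_{nt}=g^{(j)}+tn^{-1/2}H_n$, where
$$
H_n(y)=h^{-d/2}\sum_\gamma c_j(\gamma)\big(\nu*\phi(\cdot/h)\big)(y-x-\gamma).
$$
For large $n$ the support of $H_n$ lies in a small neighborhood of the compact set
$x+\supp c_j+\supp k$, on which $g^{(j)}$ is bounded away from zero. By
(\ref{kappa}) the $L^2$ distance between $H_n$ and
$h^{-d/2}\sum_\gamma(\mu*c_j)(\gamma)\phi((\cdot-x-\gamma)/h)$ tends to zero. The
terms of this finite sum eventually have disjoint supports, so
$\int H_n^2/g^{(j)}\to I$.

Under $P_{n0}$ the variables $n^{-1/2}(H_n/g^{(j)})(X_i)$ are centered and bounded by
$K(nh^d)^{-1/2}\to0$. Their sum $\xi_n$ therefore tends to $N(0,I)$ in distribution,
and their sum of squares tends to $I$ in probability. Expanding the logarithm gives
the result.
\hfill$\Box$

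\bigskip

For a family as in Lemma \ref{lan}, the local asymptotic minimax theorem, see Theorem
3.11.5 of Van der Vaart and Wellner (1996), states that all estimators $\hat t_n$
satisfy
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|t|\le R}\ex_{f_{nt}}(\hat t_n-t)^2\ge1/I.
$$
For small $h$ only the term $\gamma=0$ of (\ref{path}) affects $w_h*f_{nt}(x)$, and
integration by parts gives
$$
w_h*f_{nt}(x)=w_h*f^{(j)}(x)+t\epsilon_n\int\phi\check u,\qquad u=Dw.
$$
Consequently
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|t|\le R}\epsilon_n^{-2}\,
\ex_{f_{nt}}\big(T_n-w_h*f_{nt}(x)\big)^2\ge\frac{(\int\phi\check u)^2}{J_j\|\phi\|^2}.
$$
Take $\phi=\phi_j\to\check u$ in $L^2$. By Lemma \ref{least} the right hand side then
has lower limit at least $V\|u\|^2=\sigma^2$ as $j\to\infty$.

So there are $\eta_j\to0$ and $n_1<n_2<\cdots$ with the following property. For each
$n\ge n_j$, some density (\ref{path}) lies within $1/j$ of $f^{(j)}$, in the norm of
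the model, and has normalized risk at least $\sigma^2-\eta_j$. Taking this density as
$f_n$ for $n_j\le n<n_{j+1}$ proves the theorem.
\hfill$\Box$

\subsection{Proof of Theorem \ref{exact}}

Clearly $\Delta_0<\infty$. Take $\phi\in C_c^\infty$ with $D\phi(0)=1$. For
$w\in{\cal W}$, subtracting the Taylor polynomial of $D\phi$ gives
$$
1\le\Big|1-\int wD\phi\Big|+\Big|\int\phi Dw\Big|\le[D\phi]\,b(w)+\|\phi\|\|Dw\|,
$$
so $\Delta_0>0$. Replacing $w$ by $t^{-d}w(\cdot/t)$ multiplies $b(w)$ by $t^\beta$
and $\|Dw\|$ by $t^{-m-d/2}$. It follows that
\begin{equation}\label{Delta}
\Delta=\inf_{w\in{\cal W}}\big\{\Lambda b(w)+z_\alpha\sqrt V\,\|Dw\|\big\}.
\end{equation}
Note also that $(nh^{2m+d})^{-1/2}=h^\beta$ for the present bandwidth.

Let $\delta>\Delta$, and choose $w$ for which the expression in (\ref{Delta}) is less
than $\delta$. In Model II we average $w$ over the coordinate reflections, which by
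convexity increases neither term. Let $f_n\to f$ with $f_n\in{\cal H}_n$. Subtract from
$h^{-\beta}f_n(x-h\,\cdot)$ its Taylor polynomial of degree $\ell$ at the origin. The
remainder has seminorm at most $\Lambda$ on balls that increase to $\R^d$. By the
Arzel\`a-Ascoli theorem, each subsequence of these remainders has a further
subsequence that converges locally uniformly to an element of $\Lambda{\cal C}$. Hence
$$
\limsup_{n\to\infty}h^{-\beta}|w_h*f_n(x)-f_n(x)|\le\Lambda b(w)<\delta-z_\alpha\sigma.
$$
Now (\ref{accuracy}) follows from the second part of Theorem \ref{main}.

Next let $\delta<\Delta$. We claim that there is a $\phi\in C_c^\infty(\R^d)$ with
\begin{equation}\label{phi}
[D\phi]\le\Lambda,\qquad\|\phi\|<z_\alpha\sqrt V,\qquad D\phi(0)>\max(\delta,0).
\end{equation}
The expression in (\ref{Delta}) is the maximum of
$(-1)^m\int\phi Dw-\Lambda\int\zeta w$ over $\zeta\in{\cal C}$ and
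$\|\phi\|\le z_\alpha\sqrt V$. These pairs form a convex set, which is compact for
locally uniform convergence of $\zeta$ and weak convergence of $\phi$. The function is
continuous and affine in the pair, and affine in $w$. Under these conditions the
minimax theorem of K.~Fan (1953) allows us to interchange infimum and maximum. So for
some pair $(\zeta,\phi)$ the distribution $D\phi-\Lambda\zeta$ takes values at least
$\Delta$ on all of ${\cal W}$.

A linear functional that is bounded below on an affine space is constant there. Thus
$D\phi-\Lambda\zeta$ annihilates all test functions whose moments up to order $\ell$
vanish. It is therefore a polynomial $p$ of degree at most $\ell$, and $p(0)\ge\Delta$.
We conclude that $D\phi=\Lambda\zeta+p$ is continuous, with $[D\phi]\le\Lambda$ and
$D\phi(0)\ge\Delta$.

Convolve $\phi$ with a smooth density of small support, and multiply by a constant
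slightly below one. The result satisfies (\ref{phi}) with three strict inequalities,
and it belongs to every $H^s$. Now approximate it by $C_c^\infty$ functions in $H^s$,
with $s>m+\ell+1+d/2$. By Sobolev's inequality the derivatives up to order $m+\ell+1$
converge uniformly, and this proves the claim.

We use this $\phi$ in (\ref{path}). There is a $z<z_\alpha$ such that
$\sqrt{J_j}\,\|\phi\|\le z$ for all large $j$. Fix such a $j$. For large $n$ we have, on
$x+B_{1/\log n}$,
$$
f_{n,\pm1}=f^{(j)}(x)\pm h^\beta(D\phi)\Big(\frac{\cdot-x}h\Big),
$$
and so $f_{n,\pm1}\in{\cal H}_n$. By Lemma \ref{lan} and the Neyman-Pearson lemma, the
sum of the error probabilities of any test between $P_{n,-1}$ and $P_{n,1}$ has lower
limit at least $2\Phi(-z)$, where $\Phi$ is the standard normal distribution function.
Apply this to the test that compares $T_n$ with $f^{(j)}(x)$. Since $D\phi(0)>\delta$,
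the sum
$$
P_{n,-1}\big(T_n-f_{n,-1}(x)>\delta h^\beta\big)
+P_{n,1}\big(f_{n,1}(x)-T_n>\delta h^\beta\big)
$$
has lower limit at least $2\Phi(-z)>2\alpha$. This bound does not depend on $j$.
Letting $j$ increase slowly with $n$, as in the previous proof, we obtain two
sequences that converge to $f$ and for which (\ref{accuracy}) cannot both hold.
\hfill$\Box$

\section{The limit variance of the four corner estimator}\label{corner}

We finally compare (\ref{final}) with the estimator of Bene\v{s}ov\'a, Van Es and
Tegelaar (2011). So consider Model II with $d=2$ and $r=1$. Put
$\tilde Y_i=\lceil Y_i-x_i\rceil$, where $Y_1,Y_2$ now denote the coordinates of $Y$.
Then $g(x+\gamma)=P(\tilde Y=\gamma)$. The corner weights are the products of
$1_{\{\gamma_1\le0\}}$ or $-1_{\{\gamma_1>0\}}$ with $1_{\{\gamma_2\le0\}}$ or
$-1_{\{\gamma_2>0\}}$. Let $p_v=V(e_v)$ be the probabilities of the four quadrants at
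$x$, and assume that they are positive. The best convex combination of the corner
weights, and its variance factor, are
$$
a_c=V_c\sum_v\frac{e_v}{p_v},\qquad V_c=V(a_c)=\Big(\sum_v\frac1{p_v}\Big)^{-1}.
$$
The limit variance in their Theorem 4.1 is $V_c\|Dw\|^2$. The leading bias term is
the same as ours.

\begin{lem}
We have $V\le V_c$. Equality holds if and only if $P(\tilde Y_2\le0\,|\,\tilde Y_1)$
depends only on $1_{\{\tilde Y_1\le0\}}$ and $P(\tilde Y_1\le0\,|\,\tilde Y_2)$ depends
only on $1_{\{\tilde Y_2\le0\}}$. If $f$ is a normal density with nonzero correlation
then $V<V_c$ at every $x$. The ratio $V/V_c$ has infimum zero over the smooth positive
densities.
\end{lem}

\noindent{\bf Proof}

Since $a_c\in\cA$ we have $V\le V_c$, with equality if and only if
$\ex a_c(\tilde Y)b(\tilde Y)=0$ for all $b\in\cN$. By (\ref{lines}) the space $\cN$
contains the indicators of all rows and columns of ${\mathbb Z}^2$. Each of its
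elements is a bounded function of $\gamma_1$ plus a bounded function of $\gamma_2$. So
it is enough to test rows and columns. For a column $i\le0$ the requirement is
$$
\frac{P(\tilde Y_1=i,\tilde Y_2\le0)}{P(\tilde Y_1\le0,\tilde Y_2\le0)}
=\frac{P(\tilde Y_1=i,\tilde Y_2>0)}{P(\tilde Y_1\le0,\tilde Y_2>0)}.
$$
This says that $P(\tilde Y_2\le0\,|\,\tilde Y_1=i)$ is the same for all $i\le0$. The
other columns and the rows are treated in the same way, which gives the criterion.

For a correlated normal law, $P(Y_2\le x_2\,|\,Y_1=y)$ is strictly monotone in $y$.
Then $P(\tilde Y_2\le0\,|\,\tilde Y_1=i)$ is strictly monotone in $i$, and the criterion
fails.

For the last statement take a smooth positive density for which $\tilde Y$ assumes
each of the values $(0,0)$, $(1,2)$, $(2,-1)$ and $(-1,1)$ with probability at least
$(1-\eta)/4$. These points lie in four different quadrants, so $V_c\ge(1-\eta)/16$. The
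weights $a(\gamma)=1_{\{\gamma_1\le0,\gamma_2\le0\}}-1_{\{\gamma_1=0\}}$ belong to $\cA$,
are bounded by one in absolute value, and vanish at all four points. Hence
$V\le V(a)\le\eta$, and we let $\eta\to0$.
\hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general
assumptions on the distribution of measurement errors. {\em Ann. Statist.} {\bf 49},
615--649.

\item Bene\v{s}ov\'a, M., Van Es, B. and Tegelaar, P. (2011). Bivariate uniform
deconvolution. arXiv:1101.0935.

\item De Boor, C., H\"ollig, K. and Riemenschneider, S. (1993). {\em Box Splines}.
Springer, New York.

\item Delaigle, A. and Meister, A. (2011). Nonparametric function estimation under
Fourier-oscillating noise. {\em Statist. Sinica} {\bf 21}, 1065--1092.

\item Donoho, D.L. (1994). Statistical estimation and optimal recovery.
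{\em Ann. Statist.} {\bf 22}, 238--270.

\item Fan, J. (1991). Asymptotic normality for deconvolution kernel density
estimators. {\em Sankhy\=a Ser. A} {\bf 53}, 97--110.

\item Fan, K. (1953). Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} {\bf 39},
42--47.

\item Feuerverger, A., Kim, P.T. and Sun, J. (2008). On optimal uniform deconvolution.
{\em J. Stat. Theory Pract.} {\bf 2}, 433--451.

\item Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard
error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.

\item Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform
deconvolution model. {\em Statist. Neerlandica} {\bf 57}, 136--157.

\item Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform
deconvolution and interval censoring. arXiv:2504.14555.

\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution.
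{\em Ann. Statist.} {\bf 35}, 1535--1558.

\item Kovrijkine, O. (2001). Some results related to the Logvinenko-Sereda theorem.
{\em Proc. Amer. Math. Soc.} {\bf 129}, 3037--3047. arXiv:math/0012186.

\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric
models. {\em Ann. Statist.} {\bf 14}, 1139--1151.

\item Trabs, M. (2015). Information bounds for inverse problems with application to
deconvolution and L\'evy models. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf 51}, 1620--1650.

\item Van der Vaart, A.W. and Wellner, J.A. (1996). {\em Weak Convergence and Empirical
Processes}. Springer, New York.

\item Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution
problem. {\em Statist. Neerlandica} {\bf 65}, 275--296. arXiv:math/0211079.

\item Von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.} {\bf 36},
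299--303.

\end{list}

\end{document}
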